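# The Numerical Precision of Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network classifier is specified by real numbers, yet it computes a Boolean function. In this paper, we ask how many bits per parameter a network with the same structure needs in order to make the same decisions on most instances. For decomposable networks with $n$ attributes, no hidden variables and treewidth $w$, and an allowed disagreement of $1/\mathrm{poly}(n)$, we show that the worst-case answer is $\Theta(\log^w n\cdot\log\log n)$. Hence, treewidth is the exact exponent of precision. We then show that hidden variables remove any such guarantee. There are polytrees of treewidth 2 for which $2^{\Omega(n)}$ bits per parameter are needed to reproduce even 51% of the decisions, however the parameters are retuned. This holds for fixed-point, rational and floating-point parameters, and no number format at all brings the requirement below $\Omega(n)$ bits.

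## 1 Introduction

When a Bayesian network is used as a classifier, its probabilities are compared with a threshold and then discarded. Many different choices of conditional probability tables (CPTs) therefore lead to the same decisions, and one may expect some of these choices to be numerically simple. Experiments with reduced-precision classifiers support this expectation [19, 22].

Formally, let $\mathcal N$ be a network with positive CPT entries and distribution $Pr$. It has a class variable $C$ with values $c,\bar c$, and $n$ attributes with values $\pm1$. Any other variables are *hidden*. An *instance* is a vector $x\in\{\pm1\}^n$. The classifier is $F_{\mathcal N}(x)=1$ if $Pr(c\mid x)\ge1/2$, and $F_{\mathcal N}(x)=-1$ otherwise. We call $\mathcal N$ a *$b$-bit network* if every CPT entry is a fraction whose numerator and denominator are at most $2^b$. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over uniformly random instances.

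Chan and Darwiche studied when the numbers in a network matter to its queries [3], and then to its decisions [4]. They characterized the changes to one CPT that preserve a naive Bayes classifier, and showed how to test whether rounding has changed any decision. They also called for results on general networks in terms of measures such as treewidth. We address two questions that their test leaves open:

- How large must $b$ be for some $b$-bit network with the structure of $\mathcal N$ to disagree with $\mathcal N$ on at most an $\epsilon$ fraction of the instances?
- Is this precision controlled by treewidth, as the cost of inference is?

Table 1 summarizes our answers.

| Networks | Agree on 51% | Disagree on at most $1/\mathrm{poly}(n)$ |
|---|---|---|
| Decomposable, no hidden variables, treewidth $w$ | $O(\log n)$ | $\Theta(\log^w n\cdot\log\log n)$ |
| Polytrees with hidden variables, treewidth 2 | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ |

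Table 1: Worst-case bits per parameter.

The closest earlier results concern threshold functions. A naive Bayes classifier is a linear threshold function, for which $\Theta(n\log n)$ bits per weight are needed for exact agreement [13, 16], and $O(\log n+\log^3(1/\epsilon))$ bits suffice for disagreement $\epsilon$ [7]. Richer networks give polynomial threshold functions [5]. These also have low-weight approximations, but the bound in [8] is of Ackermann type in $1/\epsilon$, and the approximation may use monomials that the network cannot express. Exponential precision is known to be necessary for realizing point configurations exactly [11, 15]. Our second result shows that it can be necessary for merely beating a coin toss.

The paper is organized as follows. Section 2 gives matching bounds for networks without hidden variables. Section 3 gives the lower bound for networks with hidden variables. We describe some consequences in Section 4 and the limits of our results in Section 5, and conclude in Section 6. All proofs appear in Appendix A.

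## 2 Decomposable Classifiers

In this section there are no hidden variables. We write $\ell=\log_2(1/\epsilon)$, where $0<\epsilon\le1/4$, and constants may depend on $w$.

**Definition 2.1** *A network is decomposable if the parents of every variable are pairwise adjacent.*

The treewidth $w$ of such a network is its largest number of parents. Naive Bayes networks are decomposable with $w=1$, and tree augmented naive Bayes networks (TANs) [10] are decomposable with $w=2$. Any network can be made decomposable by triangulation, without changing its distribution or treewidth.

Let $\Gamma$ be the undirected graph induced on the neighbors of $C$. Its cliques have at most $w$ vertices, and its treewidth is less than $w$. Let $\mathcal V$ be the span of the monomials $x_S=\prod_{i\in S}x_i$, where $S$ is a clique of $\Gamma$, possibly empty. The log-odds
$$p(x)=\ln\frac{Pr(c\mid x)}{Pr(\bar c\mid x)}=\sum_S p_Sx_S$$
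belongs to $\mathcal V$, since only the families that contain $C$ contribute to it.

Conversely, every $q\in\mathcal V$ is the log-odds of a network with the given structure [18]. Consider the distribution
$$Pr(c,x)=e^{q(x)}/Z,\qquad Pr(\bar c,x)=1/Z,\tag{1}$$
where $Z$ normalizes. It is a product of positive factors on cliques. If we sum out the variables in reverse topological order, each step yields a CPT and leaves a factor on a parent set, which is again a clique.

### 2.1 How Many Bits Suffice

**Theorem 2.1** *Let $\mathcal N$ be decomposable with treewidth at most $w\ge1$. For some*
$$b=O\big(\ell^w\log\ell+\ell^{w-1}\log n\big),$$
*there is a network $\mathcal N'$ with the same structure, whose CPT entries are multiples of $2^{-b}$, that disagrees with $\mathcal N$ on at most an $\epsilon$ fraction of the instances. The bound on the disagreement still holds if all entries of $\mathcal N'$ are changed simultaneously by up to $2^{-b}$.*

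Rounding $\mathcal N$ itself will not do, since most instances may lie extremely close to the threshold. We instead choose new parameters, based on two observations.

First, if a linear form often falls in a short interval, its coefficients are close to combinations of a few numbers. This is the principle behind inverse Littlewood–Offord theorems [21]. We need the following version, where $\|\cdot\|$ is the Euclidean norm.

**Theorem 2.2** *Let $h\in\mathbb R^m$, $\theta\in\mathbb R$, $\beta\ge0$ and $k\ge4$. Suppose that $|h\cdot y-\theta|\le\beta$ for at least a $2^{-k}$ fraction of $y\in\{\pm1\}^m$. Then $h=\sum_jv_ja_j+e$ for at most $k$ nonzero integer vectors $a_j$ and reals $v_j$, where*
$$\prod_j\|a_j\|\le2^{O(k\log k)}\qquad\text{and}\qquad\|e\|_\infty\le m\beta\,2^{O(k\log k)}.$$

Second, a similar statement holds for the monomials of highest degree in $p$, once $O(\ell)$ attributes are set aside. Treewidth then splits what remains into $O(\ell)$ problems of lower degree. Repeating this $w-1$ times leaves $O(\ell^{w-1})$ linear problems, and gives the next theorem.

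**Theorem 2.3** *Let $\mathcal N$ be as in Theorem 2.1. There are $R=O(\ell^w)$ reals $v_s$, integers $K_s\ge1$, and polynomials $a_s\in\mathcal V$ with integer coefficients of magnitude at most $K_s$, such that*
$$\sum_s\log K_s=O\big(\ell^w\log\ell+\ell^{w-1}\log n\big),$$
*and all but an $\epsilon$ fraction of the instances satisfy both $F_{\mathcal N}(x)\sum_sv_sa_s(x)>0$ and $|a_s(x)|\le K_s$ for every $s$.*

### 2.2 How Many Bits Are Needed

**Theorem 2.4** *For every $w\ge1$, every sufficiently small $\epsilon$ and every $n\ge\ell^w$, there is a decomposable network $\mathcal N$ with $n$ attributes and treewidth $w$ that has the following property. Any $b$-bit network with the same structure that disagrees with $\mathcal N$ on at most an $\epsilon$ fraction of the instances has $b=\Omega(\ell^w\log\ell)$.*

For $w=2$, the network consults about $\ell$ panels of tests in order of priority, and follows the first panel whose switch is on. Each panel needs about $\ell\log\ell$ bits by itself. Its closest call must also outweigh the strongest opinion of the next panel, so these requirements add up. Larger $w$ nests the construction, in the spirit of lower bounds for exact perceptrons [17].

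The two bounds match whenever $\ell^w\le n\le2^{\ell\log\ell}$. For example, when $\epsilon=1/n$, the worst case is $\Theta(\log n\log\log n)$ bits at treewidth 1, and $\Theta(\log^2n\log\log n)$ bits at treewidth 2.

## 3 Classifiers with Hidden Variables

We now show that treewidth gives no comparable guarantee when some variables are hidden.

**Definition 3.1** *A chain consists of hidden three-valued variables $H_0\to H_1\to\cdots\to H_s$, where each $H_t$ with $t\ge1$ has its own attribute as a second parent. A comb consists of $m$ chains and binary variables $S_0\to S_1\to\cdots\to S_m$, where the last variable of chain $j$ is a second parent of $S_j$. The class variable is $S_m$, and the other $S_j$ are hidden.*

A comb is a polytree of treewidth 2, so it classifies an instance with a linear number of arithmetic operations.

**Theorem 3.1** *There is a constant $\kappa>0$ such that the following hold whenever $0<\delta<1/2$ and $\delta^2n$ is sufficiently large. Say that $\mathcal N'$ imitates $\mathcal N$ if they have the same structure and agree on at least a $1/2+\delta$ fraction of the instances.*

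*(a) There is a comb with at most $n$ attributes that no $b$-bit network imitates unless $b\ge2^{\kappa\delta^2n}$. The same holds for networks whose entries are floating-point numbers with $b$-bit mantissas and unrestricted exponents.*

*(b) For every set $Q$ of at most $2^{\kappa\delta^2n}$ real numbers, there is a comb with at most $n$ attributes that no network with entries in $Q$ imitates.*

*In both parts, one entry of each conditional distribution may instead be defined as one minus the others.*

Part (b) covers every number format, including logarithmic ones.

Part (a) is close to optimal. A nonempty set defined by strict polynomial inequalities in $r$ variables, of degree $d$ and with $\tau$-bit integer coefficients, contains a rational point with $\tau d^{O(r)}$ bits [1]. Hence $2^{O(n\log n)}$ bits reproduce *all* decisions of a comb, provided no instance lies exactly on the threshold.

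### 3.1 Building the Comb

Given its attributes, a chain determines a distribution over its last variable, which we call its *output*. A *threshold* of the chain is a $\pm1$-valued function that reports whether some fixed affine function of the output is nonnegative.

The CPT of $H_t$ consists of two stochastic matrices, one for each value of its attribute. They act as linear maps $A^0,A^1$ on the plane $V=\{v\in\mathbb R^3:\sum_iv_i=0\}$. If both are invertible and the eigenvalues of $A^1(A^0)^{-1}$ have a real ratio $\rho\in(0,1)$, we call $\rho$ the *ratio* of the CPT. We will force the ratio of one CPT to lie very close to a chosen number.

**Definition 3.2** *A program of length $k$ is a system of inequalities over variables in $(0,1)$, divided into $k$ stages of at most ten variables and ten constraints each. A literal is a variable $y$ or its complement $1-y$. Each constraint has the form $u<z$, $uv<z$ or $uv>z$, where $u,v,z$ are literals from its own stage or the preceding one. The last stage contains two variables $z^-,z^+$. The program pins $\alpha$ within $\eta$ if it has a solution with $z^-<z^+$, and every solution satisfies $z^->\alpha-\eta$ and $z^+<\alpha+\eta$.*

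For example, the constraints $y_0<1-y_0$ and $y_{t+1}<y_ty_t$ force $y_k<2^{-2^k}$. Four more constraints then pin $(\sqrt5-1)/2$ to this accuracy.

The construction has two steps. The first uses the classical idea of doing arithmetic with cross ratios [11, 15, 20]. The chain multiplies together the signs of all the comparisons it makes. Every constraint therefore affects a constant fraction of the instances, regardless of the length of the program.

**Theorem 3.2** *There is an absolute constant $\epsilon_0\in(0,1/2)$ with the following property. Given a program of length $k$ that pins $\alpha$ within $\eta$, there are a chain with $O(k)$ attributes and a vector $\lambda\in V$ such that:*

1. *The inner product of $\lambda$ with the output is never zero, and its sign $f$ satisfies $\mathbf Ef=0$.*
2. *If a chain with the same structure has a threshold that disagrees with $f$, or with $-f$, on at most an $\epsilon_0$ fraction of the instances, then one of its CPTs has a ratio within $\eta$ of $\alpha$.*

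The second step raises the disagreement from $\epsilon_0$ to nearly $1/2$. It relies on the variables $S_j$ being binary, which makes them behave like a monotone branching program [14].

**Theorem 3.3** *Let $f$ be a $\pm1$-valued function with $\mathbf Ef=0$, and let $F(x^1,\ldots,x^m)=\prod_jf(x^j)$. Let $\mathcal N'$ be a comb in which every threshold of every chain disagrees with each of $f$ and $-f$ on at least an $\epsilon_0$ fraction of the instances. Then*
$$|\mathbf E[F\cdot F_{\mathcal N'}]|\le(\epsilon_0m)^{-1/2}+2(\epsilon_0m)^{-1}.$$

## 4 Applications

Our first application concerns allowable changes. The intervals of [4] describe changes to a single CPT. Theorem 2.1 provides a nearly equivalent network in which all CPTs can be changed at once, by an amount that is inverse quasi-polynomial in $n/\epsilon$. For the comb of Theorem 3.1(a), no network that agrees on 51% of the instances tolerates simultaneous changes larger than $2^{-2^{\Omega(n)}}$, since otherwise it could be rounded.

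The second concerns learning. A CPT estimated from $N$ samples by relative frequencies, with or without Laplace smoothing, has $O(\log N)$-bit entries. For the same comb, such estimates cannot reproduce 51% of the decisions until $N$ is doubly exponential in $n$. This is so even if the hidden variables are observed in the samples.

## 5 Extending the Results

**Decisions and accuracy** Our bounds concern decisions, and count all instances equally, as in [4]. In the lower bounds, many posteriors are very close to the threshold. The bounds therefore do not conflict with the observation that few bits preserve predictive accuracy.

**Finding the parameters** Theorem 2.1 shows that $\mathcal N'$ exists. We do not give an efficient algorithm for finding it.

**Other structures** For a network that has no hidden variables but is not decomposable, Theorem 2.1 preserves the treewidth, though it may add and reorient edges. In a comb, the attributes are roots. We leave open whether Theorem 3.1 extends to latent trees, in which the attributes are leaves.

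## 6 Conclusion

We have determined the precision needed to preserve all but a polynomially small fraction of the decisions of a decomposable classifier. It is polylogarithmic, and its exponent is the treewidth. With hidden variables, treewidth 2 already allows classifiers for which polynomially many bits per parameter do essentially no better than guessing.

## A Proofs

**Proof of Theorem 2.1** We apply the vertex argument of [16] to Theorem 2.3. Let $y$ range over the integer vectors with $|y_s|\le K_s$. Consider the polyhedron of all $u\in\mathbb R^R$ such that $y\cdot u\ge1$ whenever $y\cdot v>0$, and $y\cdot u=0$ whenever $y\cdot v=0$. It contains a multiple of $v$. It contains no line, because $y$ ranges over the signed unit vectors as well. It therefore has a vertex $u$, and Cramer's rule gives $|u_s|\le R!\prod_tK_t$.

The polynomial $q=\sum_su_sa_s\in\mathcal V$ satisfies $F_{\mathcal N}q\ge1$ on all but an $\epsilon$ fraction of the instances. Also $|q|\le\Lambda$ everywhere, where $\log\Lambda=O(R\log R+\sum_s\log K_s+\log n)$.

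Apply Equation 1 to $q/\Lambda$. All joint probabilities are within a factor $e^2$ of each other, so all CPT entries lie in $[0.1,0.9]$. Changing each entry by at most $2^{1-b}$ changes the log-odds by $O(n2^{-b})$. This is less than $1/\Lambda$ for $b=\log_2(n\Lambda)+O(1)$, which covers both the rounding and the further change. □

**Proof of Theorem 2.2** Choose a maximal set of coordinates of $h$ such that every nontrivial $\{0,\pm1\}$-combination of them exceeds $\beta$ in magnitude. Let $r$ be its size. Given the rest of $y$, at most one sign pattern on this set satisfies $|h\cdot y-\theta|\le\beta$, so $r\le k$. By maximality, $h=h_0+e_0$, where $\|e_0\|_\infty\le\beta$ and $h_0$ lies in the row space of an $r\times m$ matrix $M$ of rank $r$ with entries $0,\pm1$. If $r=0$ we are done. Let $L$ be the lattice generated by the rows of $M$.

We first show, by the Fourier method of [12], that for every $\xi$,
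$$\mathbf P[My=\xi]\le(er)^{r/2}/\det L.\tag{2}$$
Let $\mathcal B$ be the set of bases among the columns $M_i$, and let $\pi_i$ be the fraction of bases that contain column $i$. By Fourier inversion and Hölder's inequality,
$$\mathbf P[My=\xi]\le\int_{[0,1]^r}\prod_i|\cos(2\pi t\cdot M_i)|\,dt\le\prod_{B\in\mathcal B}\Big(\int_{[0,1]^r}\prod_{i\in B}|\cos(2\pi t\cdot M_i)|^{1/\pi_i}dt\Big)^{1/|\mathcal B|}.$$
A nonsingular integer matrix preserves the uniform measure on the torus, and $\int_0^1|\cos2\pi t|^adt\le a^{-1/2}$. The right side is therefore at most $\prod_i\pi_i^{\pi_i/2}$. Subadditivity of entropy, applied to a random basis, gives $\ln|\mathcal B|\le r+\sum_i\pi_i\ln(1/\pi_i)$. The Cauchy–Binet formula and Hadamard's inequality give $(\det L)^2\le r^r|\mathcal B|$. Together these prove Inequality 2.

Let $\Pi$ be the orthogonal projection onto the row space. The vector $\Pi y$ lies in the dual lattice $L^*$ and determines $My$. By Hoeffding's inequality, $\mathbf P[\|\Pi y\|>k^2]\le2ke^{-k^3/2}\le2^{-k-1}$. Let $Y$ be the set of vectors $\Pi y$ with $\|\Pi y\|\le k^2$ and $|h\cdot y-\theta|\le\beta$. Inequality 2 gives
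$$\det L\le2^{O(k\log k)}|Y|.$$

Let $W$ be the span of $Y-Y$, let $s=\dim W$, and let $h_W$ be the projection of $h_0$ onto $W$. Each $d\in Y-Y$ satisfies $\|d\|\le2k^2$ and $|h_W\cdot d|\le4m\beta$. The convex hull of $Y-Y$ thus has $s$-dimensional volume at most $(4k^2)^s\gamma$, where $\gamma=\min(1,4m\beta/\|h_W\|)$, and $\gamma=1$ if $h_W=0$.

As in [2], triangulate this hull using all points of $Y-Y$ as vertices. Each simplex has volume at least $\det(L^*\cap W)/s!$, so
$$|Y|\det(L^*\cap W)\le(s+1)!\,(4k^2)^s\gamma.$$
The lattice $L'=L\cap W^\perp$ has rank $r-s$ and determinant $\det L\cdot\det(L^*\cap W)$, and it consists of integer vectors. Hence
$$1\le\det L'\le2^{O(k\log k)}\gamma.$$
This bounds both $\det L'$ and $\|h_W\|$. By Minkowski's second theorem, $L'$ contains $r-s$ independent vectors $a_j$ with $\prod_j\|a_j\|\le r^{r/2}\det L'$. Their span contains $h_0-h_W$, and we take $e=e_0+h_W$. □

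**Proof of Theorem 2.3** We may assume that $\epsilon$ is below a constant depending on $w$. After adding a small constant to the log-odds $p$, we have $F_{\mathcal N}p>0$ everywhere. Since $\Gamma$ has treewidth less than $w$, all its minors are $w$-colorable, and any $j$ of its vertices contain $O(j+1)$ cliques.

We modify $p$ in rounds $D=w,\ldots,1$. Round $D$ starts with a set $J$ of $O(\ell^{w-D})$ attributes and a list of $O(\ell^{w-D})$ reals, called *generators*. A number is *simple* if it is an integer combination of the generators with multipliers $(n\ell)^{O(1)}$. The invariant is that $p_S$ is simple whenever $|S\setminus J|>D$. It holds initially with $J=\emptyset$ and no generators. Each round has three steps.

*Step 1: grouping.* We first enlarge $J$ by a standard closure [9]. Root a tree decomposition of $\Gamma$ with bags of size at most $w$. Mark one bag containing each member of $J$, close the marked bags under least common ancestors, and replace $J$ by their union. This multiplies $|J|$ by at most $2w$, and preserves the invariant.

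An attribute outside $J$ occurs in only one component of the unmarked bags. Its neighbors in $J$ therefore lie within one marked bag and the nearest marked ancestor of that bag.

Now consider the cliques $U$ of size $D$ that are disjoint from $J$. Group them by the set $N$ of attributes in $J$ that are adjacent to all of $U$. If $D=1$, split the groups further by color, so that no two attributes in a group are adjacent. There are $O(\ell^{w-D})$ groups, and each has $|N|\le2w$.

Let $\mathcal V_N$ be the span of the clique monomials on $N$, and let $P_U(z)=\sum_{T\subseteq N}p_{T\cup U}z_T\in\mathcal V_N$. Replacing $P_U$ by any member of $\mathcal V_N$ keeps $p$ in $\mathcal V$. By the invariant,
$$\partial_Up(x):=\sum_{S\supseteq U}p_Sx_{S\setminus U}=P_U(x_N)+\text{a simple number}.\tag{3}$$

*Step 2: scales.* For each group and each $z\in\{\pm1\}^N$, we define $\beta(z)\ge0$ such that
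$$\mathbf P\big[\,|p(x)|<\beta(z)\ \big|\ x_N=z\,\big]\le\epsilon^2.\tag{4}$$

Suppose first that $D\ge2$. The *spread* of a family of disjoint cliques $U_j$ in the group is the minimum of $|\sum_j\sigma_j\partial_{U_j}p(x)|$, over all nonzero $\sigma$ with entries $0,\pm1$ and all $x$ with $x_N=z$. The empty family has infinite spread. Let $m=\lceil2w4^w\ell\rceil$. Let $\beta(z)$ be the largest spread of a family of size $m$, or zero if there is no such family.

To prove Inequality 4, take a family that attains $\beta(z)$. By contracting its cliques and coloring, we find at least $m/w$ of them with no edges between them. Fix all attributes outside these cliques. Then $p$ is a sum of functions of the individual cliques, and each $\partial_{U_j}p$ is a constant $d_j$. Let $\mu$ be the probability that $|p|<\beta(z)$.

We decouple as in [6]. Divide the free attributes into $D$ parts, each containing one vertex of every clique, and draw two independent assignments for each part. By $D$ applications of the Cauchy–Schwarz inequality, all $2^D$ combinations satisfy $|p|<\beta(z)$ with probability at least $\mu^{2^D}$. The alternating sum of these $2^D$ values is $2^D\sum_j\sigma_jd_j$, where the $\sigma_j\in\{0,\pm1\}$ are independent and each is nonzero with probability $2^{-D}$. By the definition of spread, the event forces $\sigma=0$. Hence $\mu^{2^D}\le(1-2^{-D})^{m/w}$, which gives $\mu\le\epsilon^2$.

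Next, select a maximal family whose spread exceeds $\beta(z)$. It has fewer than $m$ members $U_j$. By maximality and Equation 3, every $U$ in the group that is disjoint from them satisfies
$$P_U(z)=\sum_j\sigma_jP_{U_j}(z)+\text{a simple number}+e_U,\qquad|e_U|\le\beta(z),\tag{5}$$
for some $\sigma_j\in\{0,\pm1\}$.

Suppose now that $D=1$, so the group is an independent set $I$ of attributes. Let $\beta(z)$ be the least $\beta$ for which some assignment outside $I$, consistent with $z$, gives $|p|\le\beta$ with probability at least $\epsilon^2$ over $x_I$. Inequality 4 is immediate. Under that assignment, $p$ is an affine function of $x_I$ with coefficients $\partial_ip$. Theorem 2.2 with $k=2\ell$, and Equation 3, give
$$P_i(z)=\sum_jv_ja_{j,i}+\text{a simple number}+e_i,\qquad|e_i|\le n\beta(z)2^{O(\ell\log\ell)}.\tag{6}$$

*Step 3: rounding.* In each group, scan the points $z$ in order of increasing $\beta(z)$. Keep $z$ if evaluation at $z$, as a linear functional on $\mathcal V_N$, is independent of those already kept. Let $\lambda_z\in\mathcal V_N$ be the dual basis, so that $P=\sum_{z\text{ kept}}P(z)\lambda_z$ for all $P\in\mathcal V_N$. By the order of the scan, $\lambda_z(z')\ne0$ implies $\beta(z)\le\beta(z')$. Since $|N|\le2w$, there is an integer $\Delta$, depending only on $w$, such that every $\Delta\lambda_z$ has integer coefficients of size $O(1)$.

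For each kept $z$, round the remainders in Equation 5 or 6 to multiples of $\beta(z)/(An)$, where $A$ is a large constant, and redefine $P_U$ accordingly. If $\beta(z)=0$, there is nothing to round. The total change in $p(x)$ is at most half of the largest $\beta(x_N)$ over the groups. By Inequality 4, it is at most $|p(x)|/2$ on all but an $O(\ell^w\epsilon^2)$ fraction of the instances.

If $D\ge2$, add the vertices of the selected families to $J$. Add the numbers $P_{U_j}(z)$ and $\beta(z)/(An)$ to the generators, and divide all generators by $\Delta$. Consider a monomial with at least $D$ variables outside the new $J$. Either its coefficient was already simple, or it belongs to a polynomial $P_U$ that has just been rounded. The invariant therefore holds for round $D-1$.

*Counting.* After round 1, add the $O(\ell^{w-1})$ coefficients $p_S$ with $S\subseteq J$ to the generators, and again divide the generators by $\Delta$. The final $p$ is a real combination of two kinds of integer polynomials in $\mathcal V$:

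- There is one polynomial for each of the $O(\ell^{w-1})$ generators. Its coefficients and values are bounded by $K_s=(n\ell)^{O(1)}$.
- For each of the $O(\ell^{w-1})$ pairs $(I,z)$, there are $O(\ell)$ polynomials $\Delta\lambda_z(x_N)\,(a\cdot x_I)$. Here $a$ is a vector $a_j$ from Equation 6, or the integer vector of rounded remainders if it is nonzero. We take $K_s=\Theta(\ell\|a\|)$, so the values $\log K_s$ for one pair sum to $O(\ell\log\ell+\log n)$. By Hoeffding's inequality, each polynomial exceeds its bound with probability at most $2e^{-\ell^2/2}$.

This gives the stated bounds on $R$ and $\sum_s\log K_s$. The fraction of exceptional instances is $O(\ell^w(\epsilon^2+e^{-\ell^2/2}))\le\epsilon$. □

**Proof of Theorem 2.4** Let $L$ be a large power of two. Håstad [13] gives a threshold function of $L$ variables whose every integer representation has a weight $2^{\Omega(L\log L)}$. Let $h$ be an integer weight vector for it. Suppose that a real vector $a$ satisfies $a\cdot(y-y')\ge2\gamma>0$ for every positive input $y$ and negative input $y'$. Rounding $La/\gamma$ gives an integer representation, so $\|a\|_\infty\ge\gamma2^{\Omega(L\log L)}$.

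Let $p_1(y,y',u)=2h\cdot(y-y')+u$, and call $u$ a *tie breaker*. For $j\ge2$, take $L$ disjoint blocks $x^i$ of variables for $p_{j-1}$, and $L$ switches $z_i$, coded by $0$ and $1$. Let
$$p_j=1+\sum_{i=1}^LM^{L+1-i}z_i\,p_{j-1}(x^i),$$
where $M$ is so large that the first block with $z_i=1$ determines the sign.

Make $C$ a parent of all these attributes, and each switch a parent of all attributes in its block. At level $w$, this structure is decomposable with treewidth $w$, and Equation 1 realizes $p_w$. Let $n_j=O(L^j)$ be the number of attributes at level $j$, and let $\mathcal V_j$ be the corresponding space.

Say that $q$ *separates* a set $T$ if it is larger on each positive point of $T$ than on each negative one. Write $\operatorname{osc}q=\max_Tq-\min_Tq$. We construct a random set $T_j$ with two properties:

1. Every instance belongs to $T_j$ with probability at most $A_j2^{-n_j}$, where $A_j=2^{O(L)}$.
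2. If $q\in\mathcal V_j$ separates $T_j$, then $T_j$ contains a positive and a negative point that differ only in one tie breaker, and whose difference $d>0$ in $q$ satisfies $\operatorname{osc}q\ge\Lambda_jd$. Here $\Lambda_j=2^{\Omega(L^j\log L)}$.

Let $T_1$ contain all instances, and let $q=a\cdot y-a'\cdot y'+\gamma u+\theta$ separate it. Flipping $u$ at $y=y'$ gives $d=2\gamma>0$. For positive $y$ and negative $y'$, comparing $(y,y',-1)$ with $(y',y,1)$ gives $(a+a')\cdot(y-y')>2\gamma$. Property 2 follows, since $\operatorname{osc}q\ge\|a+a'\|_\infty$.

For $j\ge2$, draw independent copies $T^i$ of $T_{j-1}$, and an independent uniform default assignment for each block. For each $i<L$, put into $T_j$ all instances in which exactly $z_i$ and $z_{i+1}$ are on, $x^i\in T^i$, $x^{i+1}\in T^{i+1}$, and the other blocks take their defaults. Property 1 holds with $A_j=L2^LA_{j-1}^2$.

Every $q\in\mathcal V_j$ has the form $\sum_iq_i(z_i,x^i)$, with $q_i(1,\cdot)\in\mathcal V_{j-1}$. Let $o_i$ be the oscillation of $q_i(1,\cdot)$ on $T^i$. If $q$ separates $T_j$, then $q_i(1,\cdot)$ separates $T^i$ for every $i<L$, so $o_i\ge\Lambda_{j-1}d_i$ for the difference $d_i$ given by Property 2. The label does not depend on $x^{i+1}$, so $d_i>o_{i+1}$. Hence $\operatorname{osc}q\ge o_1\ge\Lambda_{j-1}^{L-1}d_{L-1}$, which proves Property 2.

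Choose $L=\Theta(\ell)$ such that $A_w<1/\epsilon$ and $n_w\le\ell^w$, and add isolated attributes to reach $n$. By Property 1, a $b$-bit network with disagreement at most $\epsilon$ is correct on some $T_w$, so its log-odds $q$ separates $T_w$. A tie breaker has no children, so $d$ is the logarithm of a ratio formed from four CPT entries. Thus $d\ge2^{-4b-1}$, while $\operatorname{osc}q=O(n_wb)$. Property 2 now gives $b=\Omega(\ell^w\log\ell)$. □

**Proof of Theorem 3.1** Let $m=\lceil4/(\epsilon_0\delta^2)\rceil$, $k=\Theta(n/m)$ and $\eta=2^{-2^k}$. Given a program of length $k+2$ that pins $\alpha$ within $\eta$, take $m$ copies of the chain of Theorem 3.2. The constant in $k$ is chosen so that there are at most $n$ attributes.

Scale $\lambda$ so that $\|\lambda\|_\infty<1$. Let $Pr(S_0=1)=3/4$, and let $S_j$ equal $S_{j-1}$ with probability $(1+\lambda_h)/2$ when chain $j$ ends in state $h$. Each step multiplies $2Pr(S_j=1\mid x)-1$ by the inner product of $\lambda$ with the output of a chain. The classifier is therefore $\prod_jf(x^j)$.

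An imitating network has correlation at least $2\delta$ with this classifier, which exceeds the bound of Theorem 3.3. By Theorem 3.2, one of its CPTs has a ratio $\rho$ with $|\rho-\alpha|<\eta$.

Both programs below contain $y_0<1-y_0$ and $y_{t+1}<y_ty_t$, so that $y=y_k<\eta$.

(a) Let $\alpha=(\sqrt5-1)/2$, which is a root of $g(z)=z^2+z-1$. The last stage is
$$z^-z^->u,\qquad(1-z^-)(1-y)<u,\qquad z^+z^+<v,\qquad v(1-y)<1-z^+.$$
These constraints are satisfiable with $z^-<\alpha<z^+$ close to $\alpha$. They imply $g(z^-)>-\eta$ and $g(z^+)<\eta$. Since $g'\ge1$ on $(0,1)$, the program pins $\alpha$ within $\eta$.

The number $\rho+1/\rho+2$ is the squared trace of $A^1(A^0)^{-1}$ divided by its determinant. It thus equals $X/Y$, where $X$ and $Y$ are fixed integer polynomials in the entries of one CPT. It is within $O(\eta)$ of $2+\sqrt5$. A fraction with $B$-bit numerator and denominator is at distance at least $2^{-O(B)}$ from this quadratic irrational. For a $b$-bit network, we conclude that $b=\Omega(2^k)$.

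For floating-point entries, $X$ and $Y$ are sums of at most $r=O(1)$ terms, each a $B$-bit integer times a power of two, with $B=O(b)$. Sort the exponents in each sum, and let $A$ be a large constant. There is some $G\in\{B,AB,\ldots,A^{2r}B\}$ for which no gap between consecutive exponents lies in $(G,AG]$.

Split each sum at the gaps larger than $AG$, and keep its highest nonzero part. This part is an $O(rG)$-bit integer times a power of two, and it approximates the sum with relative error at most $r2^{B-AG}$. Hence $X/Y$, which is close to $2+\sqrt5$, is within $O(r2^{B-AG})$ of a fraction with $O(rG)$ bits. For $A$ large enough, its distance from $2+\sqrt5$ is at least $2^{-O(rG)}=2^{-O(b)}$. Again $b=\Omega(2^k)$.

(b) Let $\alpha$ be any of the $2^k$ odd multiples of $2^{-k-1}$ in $(0,1)$. It can be reached from $\alpha_0=1/2$ in $k$ steps, each of the form $\alpha_{t+1}=\alpha_t/2$ or $\alpha_{t+1}=1-\alpha_t/2$. Begin with $L_0<1-L_0$ and $1-U_0<U_0$. Give each later stage variables $l,u$ with $l<1-l$ and $1-u<u$, and impose:

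- $L_{t+1}<lL_t$ and $U_{t+1}>uU_t$, for a step of the first form;
- $1-L_{t+1}>uU_t$ and $1-U_{t+1}<lL_t$, for a step of the second form.

These force $L_t<\alpha_t<U_t$, and allow both to be arbitrarily close to $\alpha_t$. The final constraints $U_k(1-y)<z^-$ and $z^+(1-y)<L_k$ therefore pin $\alpha$ within $\eta$.

There are $|Q|^{O(1)}$ CPTs over $Q$, and the ratio of each is within $\eta$ of at most one choice of $\alpha$. If $\kappa$ is small enough, some $\alpha$ is missed by all of them, and its comb cannot be imitated. □

**Proof of Theorem 3.2** We identify the directions in $V$ with the projective line $\mathbb R\cup\{\infty\}$. Four distinct points in cyclic order have a cross ratio
$$\chi(u_1,u_2,u_3,u_4)=\frac{(u_2-u_1)(u_4-u_3)}{(u_3-u_1)(u_4-u_2)}\in(0,1).$$
Two such quadruples are related by an invertible linear map iff their cross ratios are equal. Rotating a quadruple by one position replaces $\chi$ by $1-\chi$. Also, $\chi(0,u_2,u_3,\infty)=u_2/u_3$.

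Call a quadruple of finite points *narrow* if $0<u_1<u_2<u_3<u_4$, and *wide* if $u_4<u_1<0<u_2<u_3$. For fixed $u_2$ and $u_3$, the cross ratios of narrow quadruples fill $(0,u_2/u_3)$, and those of wide quadruples fill $(u_2/u_3,1)$.

*Configurations.* Fix a solution with $z^-<z^+$. Represent each variable by four *marked* vectors whose cross ratio is its value, and its complement by the rotated quadruple. For each constraint, move the quadruple of each literal occurrence by its own invertible map, so that $z$ is placed at $(0,z_2,z_3,\infty)$ with $0<z_2<z_3$, and:

- for $u<z$: $u$ is narrow, $u_2<z_2$ and $z_3<u_3$;
- for $uv<z$: $u$ and $v$ are narrow, $u_2<z_2$, $v_2<u_3$ and $z_3<v_3$;
- for $uv>z$: $u$ and $v$ are wide, $u_2>z_2$, $v_2>u_3$ and $z_3>v_3$.

Because the constraint is strict, this can be done with all points distinct. We take $u_2/u_3$ close to $u$, $v_2/v_3$ close to $v$, and $v_2$ close to $u_3$.

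Conversely, any configuration with the same cyclic order, up to reversal, can be normalized to this form, and its cross ratios then satisfy the constraint. In the second case, for example,
$$uv<\frac{u_2}{u_3}\cdot\frac{v_2}{v_3}<\frac{u_2}{v_3}<\frac{z_2}{z_3}=z.$$

We add a final stage with one more configuration. Choose $\rho\in(z^-,z^+)$. Place the marked quadruple $u$ of $z^-$ and the marked quadruple $v$ of $z^+$ so that $u$ is narrow, $v$ is wide, and
$$u_2<\rho v_3<\rho u_3<v_2<v_3<u_3.$$
The configuration consists of these eight points and their images under $\xi\mapsto\rho\xi$, chosen to be all distinct.

Suppose that eight other points and their images under a projective map $h$ have the same cyclic order, up to reversal. Then $h$ preserves orientation. It maps the arc from $v_1$ to $u_1$ into its interior, and $h^{-1}$ does the same for the arc from $u_4$ to $v_4$. So $h$ has a fixed point inside each arc. Moving these to $0$ and $\infty$, with $u_1>0$, gives $h(\xi)=\tilde\rho\xi$ and makes $u$ narrow and $v$ wide. Therefore
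$$\chi(u)<u_2/u_3<\tilde\rho<v_2/v_3<\chi(v).\tag{7}$$

*The chain.* Let $A$ be any linear map of $V$. A small positive multiple of $A$ is the action on $V$ of a positive stochastic matrix that fixes the uniform distribution. We start from the uniform distribution plus a small nonzero vector of $V$, and describe each CPT by its two maps, ignoring positive factors.

Call the two values of an attribute *off* and *on*. An attribute that is off applies the identity. Each stage has the following attributes, in this order:

1. A *sign* attribute, which applies $v\mapsto-v$.
2. A *reset* for each marked vector $u$ of the stage, which applies $v\mapsto(\phi\cdot v)u$.
3. A *move* for each map used in the configurations of the stage. The final stage has a single move, $\xi\mapsto\rho\xi$.
4. A *probe* for each gap between cyclically consecutive points of each configuration. It applies $v\mapsto(\psi\cdot v)u_0$, where the kernel of $\psi$ lies in that gap.

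Here $u_0\ne0$ and $\phi$ are fixed throughout. The inner product of $\lambda$ with the output is a product of factors, each pairing $\phi$, $\lambda$ or some $\psi$ with an invertible image of a nonzero vector. We choose these covectors generically, so that no factor vanishes. Flipping a sign attribute negates $f$, so $\mathbf Ef=0$. Each stage has $O(1)$ attributes.

*Tests.* Consider another chain, with a threshold $g$ that disagrees with $f$ on at most an $\epsilon_0$ fraction of the instances. The case of $-f$ is identical. For each stage $t$, draw a uniform assignment $\pi_t$ to all earlier stages, and a uniform assignment $\sigma_t$ to all later stages. All these draws are independent.

Take a point of a configuration in stage $t$, and a probe of that configuration. The point comes from a marked vector of a stage $t'\in\{t-1,t\}$. We form two *test* instances. They begin with $\pi_{t'}$ and end with $\sigma_t$, and they take the two values of the sign attribute of stage $t'$. The reset of the marked vector, the move of the point (if any), and the probe are on. All other attributes of stages $t'$ through $t$ are off.

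A stage has $O(1)$ tests, and each is uniform outside $O(1)$ attributes. If $\epsilon_0$ is a small enough constant, the event that $g\ne f$ on some test of stage $t$ has probability at most $1/9$. This event depends only on $\pi_{t-1},\pi_t,\sigma_t$, so it shares draws with at most two other such events. By the Lovász local lemma, we can fix the draws so that $g=f$ on all tests.

*Recovering a solution.* In the second chain, take the difference of the two distributions reached after $\pi_{t'}$ and the sign attribute of stage $t'$. Pass it through the resets of that stage, with only the reset of $u$ on, and call the result $\tilde u\in V$. This vector depends only on the marked vector $u$, and not on the test.

Continuing to the end of the moves of stage $t$ gives a vector $\tilde p$ for each point $p$ of a configuration. The four vectors of a quadruple pass through the same linear map. The probes of stage $t$ with only $\psi$ on, followed by $\sigma_t$ and the linear part of the threshold, give a covector $\tilde\psi$ that does not depend on $p$.

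The two tests for $(p,\psi)$ have opposite labels, and $g$ is correct on both. Subtracting their affine values shows that $\tilde\psi\cdot\tilde p$ is nonzero, and has the sign of $\psi\cdot p$ up to a factor $\pm1$ that does not depend on $\psi$.

Choose one probe $\psi_0$ of the configuration, and rescale the vectors so that $\psi_0\cdot p=\tilde\psi_0\cdot\tilde p=1$. The two sign patterns are now identical. The vectors $\tilde p$ lie on an affine line, and for every $j$ some probe strictly separates the first $j$ of them from the rest. They are therefore distinct, and have the original cyclic order up to reversal.

In particular, the linear map applied to each quadruple is invertible, and preserves its cross ratio. The cross ratios of the quadruples $\tilde u$ thus form a solution of the program. In the final stage, the two halves of the configuration are related by $A^1(A^0)^{-1}$, where $A^0,A^1$ belong to the CPT of the single move. By Inequality 7, the ratio of this CPT lies between the values of $z^-$ and $z^+$ in this solution, and so is within $\eta$ of $\alpha$. □

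**Proof of Theorem 3.3** Write $G=F_{\mathcal N'}$ and $y_j=Pr(S_j=1\mid x)$ in $\mathcal N'$. Given the instance, $S_{j-1}$ is independent of chain $j$. Hence
$$y_j=a_j(x^j)\,y_{j-1}+b_j(x^j),$$
where $a_j$ and $b_j$ are linear in the output of chain $j$. The test $a_j\ge0$ is a threshold of that chain, and it splits the assignments $x^j$ into two classes. Every predictor of $f$ from the class, including the constant ones, errs with probability at least $\epsilon_0$. We can therefore form disjoint pairs of assignments, each within one class and with opposite values of $f$, that cover at least a $2\epsilon_0$ fraction of the assignments.

For each $j$, condition on the pair that contains $x^j$, or on $x^j$ itself if it is unpaired. What remains is $M$ independent fair bits, and $F$ is their parity up to sign. By Chebyshev's inequality, $M<\epsilon_0m$ with probability at most $2/(\epsilon_0m)$.

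The conditioning fixes the class of every chain. So $y_m$ is monotone in each $y_j$, in a direction that does not depend on the later bits. Let $\partial_jG$ be half the difference of $G$ across bit $j$. Once the earlier bits are fixed, $\partial_jG$ does not take both signs as the later bits vary. Hence $\mathbf E|\partial_jG|=\mathbf E|d_j|$, where the $d_j$ are the differences of the martingale obtained from $G$ by revealing the bits in order.

Since $\sum_j\mathbf Ed_j^2\le1$, some bit $j$ has $\mathbf E|d_j|\le M^{-1/2}$. Flipping this bit negates $F$, so the conditional correlation satisfies $|\mathbf E[FG]|\le\mathbf E|\partial_jG|\le M^{-1/2}$. Averaging over the conditioning proves the theorem. □
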